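\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\def\al{\alpha}
\def\be{\beta}
\def\de{\delta}
\def\ka{\varkappa}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Stationary mean-field game of botnet defense with fast switching: a short solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov and Bensoussan showed that their four-state mean-field game of botnet defense, with positive attack and
recovery rates and sufficiently fast execution of decisions, has at most one stationary solution for each of
its four non-degenerate pure strategies, and that these solutions are stable. We give a short proof of this theorem
and of the accompanying description of the bifurcation points. All four strategies are treated together:
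the HJB equation reduces exactly to one monotone scalar equation, and uniqueness and stability of the fixed points
follow from one inequality. With the strategy held fixed, the stability obtained is global and exponential.
\end{abstract}

{\bf Key words}: botnet defense, mean-field game, global stability, bifurcation points

\section{Introduction}

The owner of a computer exposed to a botnet has to weigh the price of a defense system against the losses from infection.
The risk of infection depends in turn on what all other owners do. This is the setting of mean-field games (MFG),
which go back to Lasry-Lions \cite{LL} and Huang-Malham\'e-Caines \cite{HMC}.
Kolokoltsov and Bensoussan \cite{KB} proposed a four-state game of this kind and solved its stationary version
when the rate $\la$ at which decisions are executed is large. Their main result, Theorem 5.1 of \cite{KB},
says that each of the four non-degenerate pure strategies then yields at most one solution, and that every such solution is stable.
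Their Theorems 5.2 and 5.3 locate the bifurcation points under further assumptions on the recovery rates.
Our aim is a short proof of these three theorems.

The proof in \cite{KB} goes strategy by strategy. It solves four linear systems for the value function and compares
the resulting inequalities on several domains. It then computes the fixed points, which for two of the strategies
solve an equation of degree four, and studies the spectra of the linearizations as $\la\to\infty$.
Here none of these computations is needed, thanks to two observations.
First, a delay in switching only rescales the infection and recovery rates seen by a player,
so that the HJB equation is exactly that of a two-state problem.
Second, the total infected fraction is not changed by switching, and its velocity is concave in this fraction.
For large $\la$ this makes the squared distance to any fixed point a Lyapunov function,
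which gives uniqueness and stability at once.

The model has become a standard example of a finite-state MFG, see \cite[Section 7.2.3]{CD}.
It was extended to larger state spaces in \cite{KM} and \cite{KK}, in the additional regimes of small discounting and
weak interaction; see also \cite{Ne1} for a general approach to stationary equilibria.
After \cite{KB}, the work closest to ours is \cite{KM}. From it we take the labeling of strategies by two target levels.
The subtraction that opens Section \ref{secHJB} also appears there, for a fixed strategy.
For the stability in the two harder cases, \cite{KM} refers back to the calculations of \cite{KB}.
Quadratic Lyapunov functions for systems with slow and fast variables are classical, see \cite{SK},
and the fixed point argument giving an invariant distribution of a nonlinear Markov chain is standard, see \cite{Ne2}.
Apart from calculus, the only result we use without proof is Brouwer's theorem.

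Section \ref{secmodel} recalls the model. Sections \ref{secHJB} and \ref{secfixed} treat the HJB equation and the
fixed points, and are independent of each other. The main theorem, in the form stated in \cite{KB},
needs Section \ref{secfixed} only. Section \ref{secMFG} combines the two parts and finds the bifurcation points.
The last section shows by examples that four solutions do occur and that the assumption of large $\la$ cannot be dropped.

\section{The model}
\label{secmodel}

A computer has a level of defense $j\in\{D,U\}$ (defended or unprotected) and is infected ($I$) or susceptible ($S$).
We write $j'$ for the level other than $j$. The fractions of computers in the four states form a point
$x=(x_{DI},x_{DS},x_{UI},x_{US})$ of the probability simplex $\Sigma$.
At level $j$ a computer recovers at rate $r_j$ and gets infected at rate
\[
\al_j=\al_j(x)=a_j+\be_{Dj}x_{DI}+\be_{Uj}x_{UI},
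\]
where $a_j$ accounts for the direct attacks of the herder. In the notation of \cite{KB},
$a_j=q^j_{inf}v_H$, $r_j=q^j_{rec}$, $\al_D=\al$ and $\al_U=\be$.
Per unit of time, being infected costs $k_I>0$ and level $j$ costs $k_j$, where $k_D>0$ and $k_U=0$.
We put $\ka=k_D/k_I$. The standing assumptions are
\begin{equation}
\label{eqassum}
0<a_D<a_U,\qquad 0<r_U\le r_D,\qquad 0\le\be_{jD}\le\be_{jU}\quad (j=D,U).
\end{equation}
They are those of \cite{KB}, except that we do not need $\ka\le1$. Positivity is tacit there.
(For $a_D=0$ and $\be_{DD}>r_D$, a fully defended population would have a second, unstable, fixed point, free of infection.)

In each state the control $u$ equals $1$ if the owner wants to change the level and $0$ otherwise.
The change is executed at rate $\la>0$. If everybody uses the same $u$, then
\begin{equation}
\label{eqkin}
\left\{
\begin{aligned}
&\dot x_{jI}=\al_jx_{jS}-r_jx_{jI}+\la(u_{j'I}x_{j'I}-u_{jI}x_{jI}),\\
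&\dot x_{jS}=r_jx_{jI}-\al_jx_{jS}+\la(u_{j'S}x_{j'S}-u_{jS}x_{jS}),
\end{aligned}
\right.
\qquad j=D,U.
\end{equation}
For given $x$, the optimal average cost $\mu$ and the relative value function $g$ of a single player solve the
stationary HJB equation
\begin{equation}
\label{eqHJB}
\left\{
\begin{aligned}
&\la(m_I-g(jI))-r_jh_j+k_j+k_I=\mu,\\
&\la(m_S-g(jS))+\al_jh_j+k_j=\mu,
\end{aligned}
\right.
\qquad j=D,U,
\end{equation}
where
\[
m_I=\min_jg(jI),\qquad m_S=\min_jg(jS),\qquad h_j=g(jI)-g(jS).
\]

Unless there is a tie in one of these minima, the optimal control sends all infected computers to one level $i$ and all
susceptible computers to one level $s$, that is,
\[
u_{iI}=u_{sS}=0,\qquad u_{i'I}=u_{s'S}=1.
\]
We denote this strategy by $[i,s]$ and, as in \cite{KB}, consider these four strategies only.
Cases (i), (ii), (iii), (iv) of \cite{KB} are $[U,U]$, $[D,D]$, $[U,D]$, $[D,U]$, in this order.
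The strategy $[i,s]$ is {\it optimal at} $x$ if $g(iI)=m_I$ and $g(sS)=m_S$ for a solution of \eqref{eqHJB}.

A {\it solution to the stationary MFG problem} consists of a strategy $[i,s]$ and a fixed point $x\in\Sigma$ of the
corresponding system \eqref{eqkin} at which this strategy is optimal.
It is called {\it stable} if $x$ is a stable fixed point of that system.

\section{Reduction of the stationary HJB equation}
\label{secHJB}

Fix any $x\in\Sigma$ and $\la>0$. Subtracting the two equations \eqref{eqHJB} gives
\[
(\la+\al_j+r_j)h_j=\la h,\qquad\text{where}\quad h=m_I-m_S+k_I/\la
\]
does not depend on $j$. So let us introduce the rescaled rates
\[
\hat\al_j=\theta_j\al_j,\qquad \hat r_j=\theta_jr_j,\qquad \theta_j=\frac{\la}{\la+\al_j+r_j}.
\]
Then $h_j=\theta_jh$, and \eqref{eqHJB} reads
\begin{equation}
\label{eqg}
\la(g(jI)-m_I)=k_I+k_j-\hat r_jh-\mu,\qquad
\la(g(jS)-m_S)=k_j+\hat\al_jh-\mu.
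\end{equation}
The minimum over $j$ of each left-hand side is zero. Hence
\begin{equation}
\label{eqtwostate}
\mu=k_I+\min_j(k_j-\hat r_jh)=\min_j(k_j+\hat\al_jh),
\end{equation}
which is the HJB equation of a player who has the two states $I,S$ and switches levels instantly.
Eliminating $\mu$ leaves
\[
\Phi(h):=\min_j(k_j+\hat\al_jh)+\max_j(\hat r_jh-k_j)=k_I.
\]
The function $\Phi$ is continuous, strictly increasing and unbounded above, and $\Phi(0)=0$.
So \eqref{eqtwostate} has exactly one solution $(h,\mu)$, and \eqref{eqg} determines $g$ up to a constant.

Conversely, take this $(h,\mu)$, put $m_S=0$, $m_I=h-k_I/\la$, and define $g$ by \eqref{eqg}.
By \eqref{eqtwostate}, the numbers $m_I$ and $m_S$ are the minima of $g(jI)$ and $g(jS)$.
The difference of the equations \eqref{eqg} gives
$\la h_j=(\la-\hat\al_j-\hat r_j)h=\la\theta_jh$, so \eqref{eqHJB} holds.

The optimal levels can be found without computing $h$. Put
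\begin{equation}
\label{eqthresh}
\ka_I(x)=\frac{\hat r_D-\hat r_U}{\min_j(\hat\al_j+\hat r_j)},\qquad
\ka_S(x)=\frac{\hat\al_U-\hat\al_D}{\max_j(\hat\al_j+\hat r_j)}.
\end{equation}
By \eqref{eqg},
\[
\la(g(DI)-g(UI))=k_D-(\hat r_D-\hat r_U)h,\qquad
\la(g(DS)-g(US))=k_D-(\hat\al_U-\hat\al_D)h.
\]
If $\hat r_D\le\hat r_U$, then $g(DI)-g(UI)$ and $\ka-\ka_I$ are both positive, because $h>0$.
Otherwise let $h_I=k_D/(\hat r_D-\hat r_U)$. At this point the two terms under the maximum in $\Phi$ are equal,
so they can be moved inside the minimum:
$\Phi(h_I)=h_I\min_j(\hat\al_j+\hat r_j)=k_D/\ka_I$. Therefore
\[
\sgn(g(DI)-g(UI))=\sgn(h_I-h)=\sgn(\Phi(h_I)-k_I)=\sgn(\ka-\ka_I).
\]
In the same way $g(DS)-g(US)$ has the sign of $\ka-\ka_S$. Indeed, both are positive if $\hat\al_U\le\hat\al_D$.
Otherwise the two terms under the minimum are equal at $h_S=k_D/(\hat\al_U-\hat\al_D)$, and
$\Phi(h_S)=h_S\max_j(\hat\al_j+\hat r_j)=k_D/\ka_S$. This establishes the following rule.

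\begin{prop}
\label{propHJB}
For all $x\in\Sigma$ and $\la>0$, equation \eqref{eqHJB} has exactly one solution, up to a constant added to $g$.
The strategy of each case is optimal at $x$ if and only if the corresponding condition holds:
\begin{equation}
\label{eqcases}
\begin{aligned}
&\text{\rm(i)}\quad \ka\ge\max(\ka_I,\ka_S), &\qquad &\text{\rm(ii)}\quad \ka\le\min(\ka_I,\ka_S),\\
&\text{\rm(iii)}\quad \ka_I\le\ka\le\ka_S, &\qquad &\text{\rm(iv)}\quad \ka_S\le\ka\le\ka_I.
\end{aligned}
\end{equation}
\end{prop}

\begin{remark}
Propositions 3.1--3.3 and Remark 2 of \cite{KB} allow for two distinct solutions of \eqref{eqHJB} at the same $x$.
By Proposition \ref{propHJB}, this never happens.
\end{remark}

\section{Uniqueness and stability of the fixed points}
\label{secfixed}

Fix any of the four strategies $[i,s]$. As coordinates on $\Sigma$ we take the infected fraction and the two fractions
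that are waiting for a switch:
\[
y=x_{DI}+x_{UI},\qquad z=(z_1,z_2)=(x_{i'I},x_{s'S}).
\]
Then $x_{iI}=y-z_1$, $x_{sS}=1-y-z_2$, and \eqref{eqkin} takes the form
\begin{equation}
\label{eqslowfast}
\dot y=f(y,z),\qquad \dot z=G(y,z)-\la z,
\end{equation}
where $f=\sum_j(\al_jx_{jS}-r_jx_{jI})$ and $G$ are polynomial and do not depend on $\la$.
The only term of $f$ that is nonlinear in $y$ is $-\be_{is}y^2$, so $f$ is concave in $y$ for each $z$.
In particular, the function
\begin{equation}
\label{eqQ}
Q_{is}(y):=f(y,0)=(1-y)(a_s+\be_{is}y)-r_iy,
\end{equation}
being positive at $0$ and negative at $1$, has a unique root $y_{is}$ in $(0,1)$.

Let $L$ bound $|G|$ and the Lipschitz constants of $f$ and $G$ on $[-2,2]^3$, in the Euclidean norm and for all four
strategies. Write $a=a_D$ and assume that
\begin{equation}
\label{eqla0}
\la\ge\la_0:=L+\frac{4L^2}{a}+\frac a4.
\end{equation}

The vector field $V$ of \eqref{eqkin} conserves the total mass, and each state is left at a bounded rate.
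Hence its flow preserves $\Sigma$, and so does the map $x\mapsto x+\varepsilon V(x)$ for small $\varepsilon>0$.
By Brouwer's theorem, $V$ has a zero $(y^*,z^*)$ in $\Sigma$. Since $\la z^*=G(y^*,z^*)$,
\[
|z^*|\le L/\la,\qquad f(0,z^*)\ge a_s-L^2/\la\ge a/2.
\]
As $f(y^*,z^*)=0$, this forces $0<y^*\le1$. By concavity, the slope $f(y,z^*)/(y-y^*)$ is non-increasing in $y$,
and at $y=0$ it is at most $-a/2$. Thus
\begin{equation}
\label{eqchord}
(y-y^*)f(y,z^*)\le-\frac a2(y-y^*)^2,\qquad y\ge0.
\end{equation}
Put $\eta=y-y^*$ and $\zeta=z-z^*$, so that $\dot\zeta=G(y,z)-G(y^*,z^*)-\la\zeta$.
At every point of the cube with $y\ge0$, inequality \eqref{eqchord} and the Lipschitz bounds give
\begin{equation}
\label{eqLyap}
\begin{aligned}
\frac12\frac{d}{dt}(\eta^2+|\zeta|^2)
&\le-\frac a2\eta^2+L|\eta||\zeta|+L|\zeta|(|\eta|+|\zeta|)-\la|\zeta|^2\\
&\le-\frac a4(\eta^2+|\zeta|^2).
\end{aligned}
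\end{equation}
The last step uses $2L|\eta||\zeta|\le\frac a4\eta^2+\frac{4L^2}{a}|\zeta|^2$ and \eqref{eqla0}.

So every trajectory in $\Sigma$ approaches $(y^*,z^*)$ exponentially, and there can be no other fixed point.
Since \eqref{eqLyap} holds in a full neighborhood of $(y^*,z^*)$, the Jacobian $J$ at this point satisfies
$w\cdot Jw\le-\frac a4|w|^2$ for all $w$. Finally, \eqref{eqchord} at $y=y_{is}$ gives
\[
\frac a2|y_{is}-y^*|\le|f(y_{is},z^*)-f(y_{is},0)|\le L^2/\la.
\]
We have arrived at the following statement.

\begin{prop}
\label{propfixed}
Let $\la\ge\la_0$. For each strategy $[i,s]$, system \eqref{eqkin} has exactly one fixed point $x^{is}$ in $\Sigma$.
Along any trajectory in $\Sigma$, the distance to $x^{is}$ in the coordinates $(y,z)$ is at most $e^{-at/4}$ times
its initial value. The eigenvalues of the linearization of \eqref{eqslowfast} at $x^{is}$ have real parts at most $-a/4$.
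The coordinates of $x^{is}$ are $y=y_{is}+O(\la^{-1})$ and $z=O(\la^{-1})$.
\end{prop}

\section{Classification of the stationary MFG solutions}
\label{secMFG}

By Proposition \ref{propfixed}, the only candidate for a solution with strategy $[i,s]$ is the stable point $x^{is}$.
This is already Theorem 5.1 of \cite{KB}. Proposition \ref{propHJB} adds which candidates are solutions.

\begin{theorem}
\label{thmain}
Assume \eqref{eqassum} and $\la\ge\la_0$, where $\la_0$ is given by \eqref{eqla0} and does not depend on the costs.
Then the stationary MFG problem has at most one solution in each of the cases (i)--(iv), hence at most four in all.
Each solution is exponentially stable and, under its strategy, attracts all of $\Sigma$.
The solution with strategy $[i,s]$ exists if and only if the corresponding condition in \eqref{eqcases} holds at $x^{is}$.
\end{theorem}

Let us make these conditions explicit. We have $\theta_j=1+O(\la^{-1})$ uniformly on $\Sigma$, and $\al_j+r_j\ge a$.
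So, by the last assertion of Proposition \ref{propfixed}, the thresholds \eqref{eqthresh} at $x^{is}$ differ by
$O(\la^{-1})$ from
\begin{equation}
\label{eqlimit}
\ka_I^\infty=\frac{r_D-r_U}{\min_j(\al_j+r_j)},\qquad
\ka_S^\infty=\frac{\al_U-\al_D}{\max_j(\al_j+r_j)},\qquad\text{where}\quad \al_j=a_j+\be_{ij}y_{is}.
\end{equation}

The finer results of \cite{KB} concern the situation in which
\begin{equation}
\label{eqsmallde}
\de:=r_D-r_U<a_U-a_D.
\end{equation}
Then $\al_U+r_U>\al_D+r_D$ by \eqref{eqassum}, and this inequality implies
\begin{equation}
\label{eqorder}
\ka_I^\infty=1-\frac{\al_D+r_U}{\al_D+r_D}<1-\frac{\al_D+r_U}{\al_U+r_U}=\ka_S^\infty.
\end{equation}
Hence, for large $\la$, we have $\ka_I<\ka_S$ at all four fixed points. Case (iv) is excluded, and the conditions for
(i), (ii), (iii) become $\ka\ge\ka_S$, $\ka\le\ka_I$ and $\ka_I\le\ka\le\ka_S$. In terms of the function
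\[
K(y)=1-\frac{a_D+r_U+\be_{UD}y}{a_U+r_U+\be_{UU}y},
\]
the limits of the four thresholds in these conditions are, in order,
\[
\ka_1=K(y_{UU}),\quad
\ka_2=\frac{\de}{a_D+r_D+\be_{DD}y_{DD}},\quad
\ka_3=\frac{\de}{a_D+r_D+\be_{UD}y_{UD}},\quad
\ka_4=K(y_{UD}).
\]
Since $Q_{UD}<Q_{UU}$ on $[0,1)$, we always have $y_{UD}<y_{UU}$. Consequently $\ka_1-\ka_4$ has the sign of $K'$,
which is the sign of
\[
\Delta=\be_{UU}(a_D+r_U)-\be_{UD}(a_U+r_U).
\]

As in \cite{KB}, we leave out intervals of length $O(\la^{-1})$ around the thresholds.
Precisely, we have shown that there are constants $\la_1\ge\la_0$ and $C$, depending only on the rates in \eqref{eqassum},
for which the next two theorems hold under the condition
\begin{equation}
\label{eqaway}
\la\ge\la_1,\qquad |\ka-\ka_n|>C/\la\quad(n=1,2,3,4).
\end{equation}
The first is the case $\de=0$, in which $\ka_2=\ka_3=0$. In both, all solutions are stable by Theorem \ref{thmain}.

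\begin{theorem}
\label{thequal}
Assume \eqref{eqassum}, $r_D=r_U$ and \eqref{eqaway}. There is one solution in case (i) if $\ka>\ka_1$,
one in case (iii) if $\ka<\ka_4$, and no other. So the solution exists and is unique unless $\ka$ lies between $\ka_1$ and $\ka_4$.

(1) If $\Delta>0$, then $\ka_4<\ka_1$, and there is no solution for $\ka\in(\ka_4,\ka_1)$.

(2) If $\Delta<0$, then $\ka_1<\ka_4$, and there are two solutions for $\ka\in(\ka_1,\ka_4)$.
\end{theorem}

\begin{theorem}
\label{thunequal}
Assume \eqref{eqassum}, \eqref{eqsmallde}, $r_D>r_U$ and \eqref{eqaway}. There is one solution in case (i) if $\ka>\ka_1$,
one in case (ii) if $\ka<\ka_2$, one in case (iii) if $\ka_3<\ka<\ka_4$, and no other.
In particular, there are at most three solutions.
\end{theorem}

\begin{remark}
These are Theorems 5.2 and 5.3 of \cite{KB}. In the former, $\ka_1$ and $\ka_4$ are called $\ka^*$ and $\bar\ka^*$,
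and both orderings of $x^*_{UI}=y_{UU}$ and $\bar x^*_{UI}=y_{UD}+O(\la^{-1})$ are considered.
As we saw, only one of them occurs.
\end{remark}

\section{Discussion}

We end with two examples showing the limits of Theorem \ref{thmain}. They play no role in the proofs above.

{\it Four solutions can coexist.} Take
\[
a_D=1,\quad a_U=3,\quad r_D=6,\quad r_U=3,\quad \be_{DD}=\be_{DU}=6,\quad \be_{UD}=\tfrac{32}{3},\quad \be_{UU}=\tfrac{25}{2}.
\]
Then $y_{DD}=\frac13$, $y_{UD}=\frac34$ and $y_{DU}=\frac12$. By \eqref{eqlimit}, the pairs $(\ka_I^\infty,\ka_S^\infty)$
in cases (ii), (iii), (iv) are $(\frac38,\frac29)$, $(\frac15,\frac9{41})$ and $(\frac13,\frac15)$.
In case (i) we have $y_{UU}>\frac34$, whence $\al_U+r_U>\al_D+r_D$ and \eqref{eqorder} applies.
As $\Delta=-14$, it gives $\ka_I^\infty<\ka_S^\infty=K(y_{UU})<K(\frac34)=\frac9{41}$.
Since $\frac15<\frac9{41}<\frac29$, any fixed $\ka$ slightly below $\frac9{41}$ satisfies each of the four conditions
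\eqref{eqcases} strictly, at the corresponding fixed point, for all large $\la$.

{\it Some lower bound on $\la$ is necessary.} Remark 3 of \cite{KB} suggests that the theorem might fail for finite $\la$,
and it does. Take
\[
\la=a_U=100,\quad a_D=0.001,\quad r_D=r_U=1,\quad \be_{DD}=\be_{DU}=0,\quad \be_{UD}=0.4,\quad \be_{UU}=800.
\]
For $v\in[0,1]$ put $p=v/(200+800v)$ and $x=(p,\,1-v-2p,\,v,\,p)$. Under the strategy $[U,D]$, system \eqref{eqkin} gives
$\dot x_{UI}=\dot x_{US}=0$ and
\[
\dot x_{DI}=-\dot x_{DS}=(0.001+0.4v)(1-v-2p)-101p.
\]
The signs of this expression at $v=0,\frac1{40},\frac12,1$ are $+,-,+,-$. So it has three roots in $(0,1)$.
At each of them $x_{DS}=101p/\al_D>0$, so each gives a fixed point in $\Sigma$.
Throughout $\Sigma$ we have $\al_D<1$ and $100\le\al_U\le900$. Hence $\hat\al_U>49$, while
$\hat\al_D,\hat r_D,\hat r_U<1$, and
\[
\ka_I\le1-\frac{\theta_U}{\theta_D}<1-\frac{101}{1001}<0.9,\qquad
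\ka_S>\frac{\hat\al_U-1}{\hat\al_U+1}>0.96.
\]
By Proposition \ref{propHJB}, for $\ka=0.95$ all three fixed points are solutions of case (iii).

We have made no attempt to optimize $\la_0$. Also, stability refers throughout, as in \cite{KB}, to a population
that keeps its strategy. Our argument does not address the question raised at the end of \cite{KB}, in which
the players re-optimize as $x$ moves, although Proposition \ref{propHJB} makes their decision rule explicit.

\begin{thebibliography}{99}

\bibitem{CD} R. Carmona and F. Delarue.
{\it Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.

\bibitem{HMC} M. Huang, R. Malham\'e and P. Caines.
Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle.
Commun. Inf. Syst. {\bf 6} (2006), 221--252.

\bibitem{KK} S. Katsikas and V. N. Kolokoltsov.
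Evolutionary, mean-field and pressure-resistance game modelling of networks security. arXiv:1808.06409.

\bibitem{KB} V. N. Kolokoltsov and A. Bensoussan.
Mean-field-game model for botnet defense in cyber-security.
Appl. Math. Optim. {\bf 74} (2016), 669--692. Statements are cited by their numbers in arXiv:1511.06642.

\bibitem{KM} V. N. Kolokoltsov and O. A. Malafeyev.
Corruption and botnet defense: a mean field game approach.
Int. J. Game Theory {\bf 47} (2018), 977--999. arXiv:1607.07350.

\bibitem{LL} J.-M. Lasry and P.-L. Lions.
Jeux \`a champ moyen. I. Le cas stationnaire.
C. R. Math. Acad. Sci. Paris {\bf 343} (2006), 619--625.

\bibitem{Ne1} B. A. Neumann.
Stationary equilibria of mean field games with finite state and action space. arXiv:1901.08803.

\bibitem{Ne2} B. A. Neumann.
Nonlinear Markov chains with finite state space: invariant distributions and long-term behaviour. arXiv:2007.02555.

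\bibitem{SK} A. Saberi and H. Khalil.
Quadratic-type Lyapunov functions for singularly perturbed systems.
IEEE Trans. Automat. Control {\bf 29} (1984), 542--550.

\end{thebibliography}

\end{document}
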